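\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,fullpage,natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\sign}{\mathsf{sign}}
\DeclareMathOperator{\msign}{\mathsf{msign}}
\DeclareMathOperator{\diag}{\mathsf{diag}}
\DeclareMathOperator{\col}{\mathsf{col}}
\DeclareMathOperator{\rank}{\mathsf{rank}}
\DeclareMathOperator{\dist}{\mathsf{dist}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\muon}{\texttt{Muon}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fro}{\mathrm{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Condition-Number-Free Convergence\\
of Muon in Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

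\begin{document}
\maketitle

\begin{abstract}
Ma, Huang, Chi and Chen proved that \muon{} without momentum solves symmetric
matrix factorization in a number of iterations that does not depend on the
condition number. Most of their proof concerns factors with fewer columns than
rows, and uses matrix perturbation bounds, random matrix estimates and a Chernoff
bound along the trajectory. We prove the full theorem without any of these tools.
Orthogonalization preserves column spaces, so every limit point of the first
iterate, as the initialization shrinks, is exactly aligned with the target.
Continuity does the rest. The proof takes less than two pages and gives a slightly
stronger statement: one iteration bound serves all search ranks, and the success
probability tends to one. An optional appendix gives an explicit initialization
scale.
\end{abstract}

\section{Introduction}

The \muon{} optimizer \citep{jordan2024} updates a weight matrix along an
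orthogonalized gradient, so that all singular directions move at the same speed.
One expects this to act as a preconditioner. \citet{ma2026} confirmed the
expectation for matrix factorization. This paper gives a short, self-contained
proof of their main theorem.

\subsection{The \muon{} algorithm and prior theory}

Let $Z=A\Sigma B^\top$ be a compact singular value decomposition, in which only the
positive singular values are kept. The matrix sign of $Z$ is
$\msign(Z)\coloneqq AB^\top$, with $\msign(0)=0$. For an objective $f$ and learning
rates $\eta_t>0$, \emph{simplified} \muon{} is the momentum-free iteration
\begin{equation}\label{eq:muon}
  U_{t+1}=U_t-\eta_t\msign\big(\nabla f(U_t)\big),\qquad t=0,1,\dots
\end{equation}

Theorem~1 of \citet{ma2026} says that \eqref{eq:muon} factorizes a $d\times d$
positive semidefinite matrix of rank $r$ to accuracy $\varepsilon$ in
$O(\log(1/\varepsilon))$ steps, for any condition number and any number $k\ge r$ of
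columns. When $k\ge d$, the iteration splits into scalar recursions and the proof is
brief. When $k<d$, the splitting is only approximate. The authors then construct an
auxiliary trajectory that splits exactly, and bound its distance from the true one
at every step. Altogether their proof uses fifteen lemmas, five of them quoted from
the literature. We know of no other proof.

\subsection{This paper: passing to the limit}

We keep the reduction to scalar recursions and the idea of comparing with an aligned
trajectory. Both are due to \citet{ma2026}, and we prove what we need of them from
scratch. Three changes remove the rest of the work.
\begin{itemize}
\item \emph{Alignment by compactness.} The matrices $Z$ and $\msign(Z)$ have the same
column space. Letting the initialization scale tend to zero in this identity
produces the aligned trajectory, which therefore need not be constructed.
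\item \emph{Proximity by continuity.} The number of iterations is fixed before the
initialization scale is chosen. It is thus enough that the gradients along the
aligned trajectory have full rank. The size of their singular values plays no role.
\item \emph{One scalar induction.} A single estimate covers both learning rate
schedules. For $k<d$ it also lowers the constant in the logarithm from
$16/(1-\rho)^2$ to $8$, where $\rho$ is the decay rate of $\eta_t$.
\end{itemize}
Table~\ref{tab} compares the two proofs. The other results of \citet{ma2026}, on
linear transformers and on lower bounds for sign descent, are not treated here.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.17\textwidth}p{0.46\textwidth}p{0.27\textwidth}}
\toprule
task & \citet{ma2026} & this paper\\
\midrule
scalar dynamics & one induction per schedule (Lemmas 1, 2, 11)
  & one induction (Lemma~\ref{lem:scalar})\\
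aligned dynamics & diagonal invariance (Lemma 3)
  & the same (Lemma~\ref{lem:aligned})\\
first step, $k<d$ & perturbation of polar factors and of truncated SVDs, extreme
  singular values of Gaussian matrices, principal angles (Lemmas 4, 10, 17, 19--22)
  & a convergent subsequence (Step 4.1)\\
later steps, $k<d$ & error recursion, small-ball probabilities, moment generating
  functions (Lemmas 5--7, 18)
  & continuity of $Z(Z^\top Z)^{-1/2}$ (Step 4.2)\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}\label{tab}
\end{table}

\subsection{Additional related work}

\citet{rhee2026} study \muon{} for asymmetric factorization. They give a short
induction for aligned factors when the learning rate is halved at each step, and
they support rapid alignment by calculations and experiments rather than by proof.
\citet{kang2026} analyze a continuous-time version and show that singular values
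grow at nearly equal rates. \citet{gonon2026} use the scalar reduction to show that
constant learning rates can prevent convergence on quadratics. \citet{parviz2026}
compare \muon{} with tuned baselines experimentally.

Two older ideas are in the background. Geometrically decaying steps for normalized
subgradient methods are classical \citep{goffin1977}. Multiplying a low-rank matrix
by a random matrix reveals its column space, a fact that underlies randomized linear
algebra \citep{halko2011} and is close to the spectral view of small initialization
in \citet{stoger2021}.

\subsection{Notation}

We write $\|Z\|$, $\|Z\|_\fro$, $\sigma_i(Z)$ and $\col(Z)$ for the spectral norm,
Frobenius norm, $i$-th largest singular value and column space of $Z$. The set
$\cO_{d\times k}$ consists of the $d\times k$ matrices with orthonormal columns. We
put $\sign(0)=0$.

\section{Main results}

Let $M\in\bR^{d\times d}$ be positive semidefinite of rank $r$, with nonzero
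eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$, and let $\lmax\ge\lambda_1$. For
$U\in\bR^{d\times k}$ with $k\ge r$, the objective and its gradient are
\[
  f(U)=\tfrac14\|UU^\top-M\|_\fro^2,\qquad \nabla f(U)=(UU^\top-M)U .
\]

\subsection{Convergence guarantees for \muon}

\begin{theorem}\label{thm:main}
Run \eqref{eq:muon} from $U_0=\alpha O$ with $\eta_t=C_t\sqrt{\lmax}\,\rho^t$, where
$\alpha>0$ is deterministic. Let $0<\varepsilon<\lmax$, and let $T$ be any integer
with
\begin{equation}\label{eq:T}
  T\ge\frac1{1-\rho}\log\Big(\frac{8\lmax}{\varepsilon}\Big).
\end{equation}
\begin{itemize}
\item[(a)] Let $k\ge d$, $1/2\le\rho<1$ and $OO^\top=I_d$. Let all $C_t$ equal one
variable $C$, uniform on $[1,2]$. Then $\|U_TU_T^\top-M\|\le\varepsilon$ almost
surely on the event $\alpha\le C\sqrt{\lmax}$.
\item[(b)] Let $r\le k<d$ and $2/3\le\rho<1$. Let $O$ be uniform on
$\cO_{d\times k}$, and let the $C_t$ be independent and uniform on $[1,2]$. Then
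\[
  \lim_{\alpha\downarrow0}\ \bP\big(\|U_TU_T^\top-M\|\le\varepsilon\big)=1 .
\]
In particular, there is a deterministic $\alpha_0>0$ such that this probability is at
least $0.99$ for all $0<\alpha\le\alpha_0$.
\end{itemize}
\end{theorem}

This contains Theorem~1 of \citet{ma2026}. Part (a) is the same. Their part (b)
asserts probability $0.99$, for sufficiently small $\alpha$, at
$T=\big\lceil\frac1{1-\rho}\log\frac{16\lmax}{(1-\rho)^2\varepsilon}\big\rceil$, and
this $T$ satisfies \eqref{eq:T}.

\begin{remark}
In (a), $\alpha$ must not be tuned to $C$: the choice $\alpha=C\sqrt{\lmax}$ gives
$U_1=0$ whenever $C>1$. The original proof makes the same independence assumption in
its Lemma~1.
\end{remark}

\begin{remark}
The original statement does not specify $\alpha_0$, although a value can be read off
from its proof. Appendix~\ref{app} supplies an explicit value too. The proof of
Theorem~\ref{thm:main} does not use that appendix.
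\end{remark}

\subsection{Intuition}

Suppose that $U_t$ has orthogonal columns of equal length whose span contains
$\col(M)$. Then each singular value walks toward its own target in steps of length
$\eta_t$, as in a bisection search, and the size of the target is irrelevant. For
small $\alpha$, the first step nearly creates this situation, because the first
gradient is close to a multiple of $MO$.

The obstacle is that $MO$ is rank deficient when $k>r$, so $\msign$ is discontinuous
there. However, we do not need to know where the $k-r$ surplus directions go. In any
limit they are orthogonal to $\col(M)$, and are therefore eigenvectors of $M$.

\section{Analysis for matrix factorization (proof of Theorem~\ref{thm:main})}
\label{sec:proof}

Divide $M$ and $\varepsilon$ by $\lmax$, and divide $U_t$, $\alpha$ and $\eta_t$ by
$\sqrt{\lmax}$. Since $\msign$ ignores positive factors, we may assume that
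\[
  \lmax=1,\qquad 0<\varepsilon<1,\qquad \eta_t=C_t\rho^t .
\]
In case (a) we work on the event $\alpha\le C$.

\subsection{Step 1: scalar dynamics}

For $s\in[0,1]$, consider the recursion
\begin{equation}\label{eq:scalar}
  u_{t+1}=u_t-\eta_t\sign\big((u_t^2-s^2)u_t\big).
\end{equation}

\begin{lemma}\label{lem:scalar}
Fix $s\in[0,1]$. Start \eqref{eq:scalar} from $u_0=\alpha$ in case (a), and from
$u_1=\eta_0$ in case (b). Almost surely:
\begin{itemize}
\item[(i)] $u_t\ne0$ for all $t$, and in case (b) also $u_t\ne\pm s$ for all $t$;
\item[(ii)] $\big||u_t|-s\big|\le2\rho^{t-1}$ for all $t\ge1$, and
$|u_T^2-s^2|\le\frac9{16}\varepsilon$ for all $T$ satisfying \eqref{eq:T}.
\end{itemize}
\end{lemma}

The randomness of the learning rates serves only to prove (i).

\begin{proof}
(i) The fixed points of \eqref{eq:scalar} are $0$ and $\pm s$. Up to and including its
first visit to one of them, $u_t$ has the form
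\[
  \alpha\pm\eta_0\pm\dots\pm\eta_{t-1}\quad\text{in case (a)},\qquad
  \eta_0\pm\eta_1\pm\dots\pm\eta_{t-1}\quad\text{in case (b)}.
\]
There are countably many choices of $t$ and of the signs, so we may consider one
deterministic choice at a time. In case (b) the sum has a density, and almost surely
misses $\{0,\pm s\}$. In case (a) it equals $\alpha+wC$ for a constant $w$, and
vanishes for at most one value of $C$. So in case (a), almost surely, the first fixed
point visited (if any) is nonzero, and the sequence stays there.

(ii) Put $\Delta_t=\big||u_t|-s\big|$. We claim that
\begin{equation}\label{eq:step}
  \Delta_{t+1}\le|\Delta_t-\eta_t| .
\end{equation}
By (i) and symmetry we may assume $u_t>0$. If $u_t=s$, then $\Delta_{t+1}=0$. Otherwise
$u_{t+1}=u_t-\eta_t\sign(u_t-s)$, and so
$\Delta_{t+1}\le|u_{t+1}-s|=|\Delta_t-\eta_t|$.

Let $b_t=c\rho^{t-1}$, where $c=C$ in case (a) and $c=2$ in case (b). In both cases the
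assumption on $\rho$ gives $c(1-\rho)/\rho\le C_t\le c$, that is,
\begin{equation}\label{eq:envelope}
  b_t-b_{t+1}\le\eta_t\le b_{t+1}.
\end{equation}
By \eqref{eq:step} and \eqref{eq:envelope}, $\Delta_t\le b_t$ implies
$\Delta_{t+1}\le b_{t+1}$. The starting value and $s$ both lie in $[0,c]$, and
$c=b_1\le b_0$. Hence $\Delta_t\le b_t\le2\rho^{t-1}$ throughout.

It remains to insert $T$. From \eqref{eq:T} we have $T(1-\rho)\ge\log8>2$, so
$T-1\ge T(1+\rho)/2$. Convexity of $1/x$ gives
$\log(1/\rho)=\int_\rho^1dx/x\ge2(1-\rho)/(1+\rho)$. Multiplying these bounds yields
$\rho^{T-1}\le e^{-T(1-\rho)}\le\varepsilon/8$. Therefore $\Delta_T\le\varepsilon/4$,
and $|u_T^2-s^2|\le\Delta_T(\Delta_T+2)\le\frac9{16}\varepsilon$.
\end{proof}

\subsection{Step 2: dynamics from an aligned matrix}

Let $m=\min\{d,k\}$. Put $s_i=\sqrt{\lambda_i}$ for $i\le r$, and $s_i=0$ for
$r<i\le m$. Call $Q\in\bR^{d\times k}$ \emph{aligned} if its $m$ singular values all
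equal $1$ and $\col(M)\subseteq\col(Q)$.

\begin{lemma}\label{lem:aligned}
Run \eqref{eq:muon} from $U_\tau=aQ$, where $a>0$ and $Q$ is aligned. Let $u_{i,t}$
follow \eqref{eq:scalar} with $s=s_i$ and $u_{i,\tau}=a$. Then for all $t\ge\tau$,
\[
  \|U_tU_t^\top-M\|=\max_{i\le m}|u_{i,t}^2-s_i^2| ,
\]
and the singular values of $U_t$ and of $\nabla f(U_t)$ are $|u_{i,t}|$ and
$|(u_{i,t}^2-s_i^2)u_{i,t}|$, respectively.
\end{lemma}

Note that the scalar sequences do not depend on $Q$.

\begin{proof}
Extend orthonormal eigenvectors of $M$ for $\lambda_1,\dots,\lambda_r$ to an orthonormal
basis $V\in\cO_{d\times m}$ of $\col(Q)$. Then $M=VS^2V^\top$ with $S=\diag(s_i)$.
Since $QQ^\top=VV^\top$, the matrix $R=Q^\top V$ lies in $\cO_{k\times m}$ and
$Q=VR^\top$. For every diagonal $D\in\bR^{m\times m}$,
\[
  \nabla f(VDR^\top)=V(D^2-S^2)DR^\top,\qquad \msign(VDR^\top)=V\sign(D)R^\top ,
\]
where $\sign$ acts entrywise. By induction, $U_t=V\diag(u_{i,t})R^\top$ for all
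$t\ge\tau$. All the claims follow.
\end{proof}

\subsection{Step 3: the case $k\ge d$}

Here $OO^\top=I_d$, so $O$ is aligned. Lemma~\ref{lem:aligned} with $\tau=0$ and
$a=\alpha$, followed by Lemma~\ref{lem:scalar}(ii) for $s_1,\dots,s_d$, proves
part~(a).

\subsection{Step 4: the case $r\le k<d$}

Almost surely $\col(MO)=\col(M)$. Indeed, $O$ has the law of
$\Gamma(\Gamma^\top\Gamma)^{-1/2}$ for a standard Gaussian $d\times k$ matrix $\Gamma$,
and $M\Gamma$ has rank $r$ almost surely because $k\ge r$.

Fix an outcome for which this equality holds and the conclusions of
Lemma~\ref{lem:scalar} hold for $s_1,\dots,s_k$. These conditions have probability one
and do not involve $\alpha$. Write $U_t(\alpha)$ for the iterates. We claim that
\begin{equation}\label{eq:claim}
  \|U_T(\alpha)U_T(\alpha)^\top-M\|\le\varepsilon
  \qquad\text{for all sufficiently small }\alpha>0 .
\end{equation}
Suppose instead that the inequality fails along a sequence $\alpha_n\downarrow0$. We may
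assume that $\alpha_n^2<\lambda_r$.

\paragraph{Step 4.1: the first iterate is aligned in the limit.}
Since $O^\top O=I_k$, the first step is
\[
  U_1(\alpha_n)=\alpha_nO+\eta_0Q_n,\qquad\text{where}\quad
  Q_n=\msign(Z_n),\quad Z_n=(M-\alpha_n^2I)O .
\]
The matrix $M-\alpha_n^2I$ is invertible, so $Z_n$ has rank $k$ and
$Q_n\in\cO_{d\times k}$. By compactness we may pass to a subsequence with
$Q_n\to Q\in\cO_{d\times k}$. As $Q_n$ and $Z_n$ have the same column space,
\[
  Q_nQ_n^\top Z_n=Z_n,\qquad\text{and in the limit}\qquad QQ^\top MO=MO .
\]
Hence $\col(M)=\col(MO)\subseteq\col(Q)$. So $Q$ is aligned, and
$U_1(\alpha_n)\to\eta_0Q$.

\paragraph{Step 4.2: the later iterates follow by continuity.}
Run \eqref{eq:muon} from $\widetilde U_1=\eta_0Q$ with the same learning rates. By
Lemma~\ref{lem:aligned} and Lemma~\ref{lem:scalar}(i), $\nabla f(\widetilde U_t)$ has
rank $k$ for every $t\ge1$. On the open set of matrices of rank $k$, the map
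$\msign(Z)=Z(Z^\top Z)^{-1/2}$ is continuous. Thus the $t$-th update map is continuous
at $\widetilde U_t$, and by induction $U_t(\alpha_n)\to\widetilde U_t$ for every
$t\ge1$. Lemma~\ref{lem:aligned} and Lemma~\ref{lem:scalar}(ii) now give
\[
  \lim_{n\to\infty}\|U_T(\alpha_n)U_T(\alpha_n)^\top-M\|
  =\|\widetilde U_T\widetilde U_T^\top-M\|\le\tfrac9{16}\varepsilon .
\]
This contradicts the choice of $\alpha_n$, and proves \eqref{eq:claim}.

\paragraph{Step 4.3: from outcomes to probabilities.}
By \eqref{eq:claim}, the indicator of the event
$\{\|U_T(\alpha)U_T(\alpha)^\top-M\|>\varepsilon\}$ tends to $0$ almost surely as
$\alpha\downarrow0$. By bounded convergence, so does its expectation. This proves
part~(b), and with it Theorem~\ref{thm:main}. \qed

\section{Discussion}

The proof uses little about the initialization or the schedule. As a result, two
hypotheses of part (b) can be relaxed at once.
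\begin{itemize}
\item \emph{Other initializations.} Part (b) holds for any $O\in\bR^{d\times k}$ such
that $\rank(O)=k$ and $\rank(MO)=r$ almost surely, for example a Gaussian matrix. In
Step~4.1 one then has $Z_n=(M-\alpha_n^2OO^\top)O\to MO$. This matrix has rank $k$ for
large $n$, because $\det\big(O^\top MO-\alpha^2(O^\top O)^2\big)$ is a nonzero
polynomial in $\alpha$.
\item \emph{A single random prefactor.} Part (b) also holds with the schedule of part
(a), for every rational $\rho\in[1/2,1)$. The sums in Lemma~\ref{lem:scalar}(i) become
$Cp(\rho)$, where $p$ is a polynomial with coefficients $\pm1$. Such a polynomial has no
rational root in $(0,1)$, so the sums still have densities. In
Lemma~\ref{lem:scalar}(ii) one takes $c=C$. This partly confirms the expectation in
Remark~1 of \citet{ma2026} that the extra conditions for $k<d$ can be weakened.
\end{itemize}
One limitation is shared with the original result: for $k<d$, the admissible $\alpha$
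depends on $\varepsilon$. We do not know whether a single initialization scale works for
all accuracies.

\appendix

\section{An explicit initialization scale}\label{app}

This appendix goes beyond Theorem~\ref{thm:main} and is not needed for it.

\begin{proposition}\label{prop}
In the setting of Theorem~\ref{thm:main}(b), let $0<\delta<1$. Then
$\|U_TU_T^\top-M\|\le\varepsilon$ with probability at least $1-\delta$, provided that
\[
  \alpha\le\frac{\varepsilon}{\sqrt{d\lmax}}\,K^{-T},\qquad\text{where}\quad
  K=\frac{30000\,r\lmax}{\delta^2\lambda_r}.
\]
\end{proposition}

The error recursion below follows the plan of \citet{ma2026}. Their bound on the growth
of the error (their Lemma~7) has an extra term of order $T^2$ in the exponent when
$k>r$. We avoid that term by reducing exactly to $k=r$. As before, we take $\lmax=1$.

\paragraph{Step 1: exact reduction to $k=r$.}
Multiplying $O$ on the right by an orthogonal matrix does the same to every $U_t$, and
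leaves $U_tU_t^\top$ unchanged. So we may assume that $O=[O_1,O_2]$ with
$O_1\in\cO_{d\times r}$ and $MO_2=0$. Put $\gamma=\sigma_r(MO)=\sigma_r(MO_1)$.

If $O_2^\top X=0$, then
\[
  \nabla f([X,\,wO_2])=\big[(XX^\top-M)X,\ w^3O_2\big].
\]
The first block is orthogonal to $O_2$, so $\msign$ acts on the two blocks separately.
By induction, $U_t=[X_t,\,w_tO_2]$ with $O_2^\top X_t=0$. Here $X_t$ follows
\eqref{eq:muon} with $r$ columns from $\alpha O_1$, and $w_t$ follows \eqref{eq:scalar}
with $s=0$ from $w_0=\alpha\le1$.

For $s=0$, inequality \eqref{eq:step} always holds, so \eqref{eq:envelope} gives
$|w_T|\le2\rho^{T-1}\le\varepsilon/4$. Since
$\|U_TU_T^\top-M\|\le\max\{\|X_TX_T^\top-M\|,\,w_T^2\}$, it remains to treat $X_T$.

\paragraph{Step 2: two likely events.}
First, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:gamma}
  \gamma\ge\frac{\lambda_r\delta^{3/2}}{8r^2\sqrt d}\ge4\alpha .
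\end{equation}
The second inequality holds because $T\ge2$. For the first, represent the first $r$
columns of the unrotated $O$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, with $\Gamma$ a
standard Gaussian $d\times r$ matrix. Let $V\in\cO_{d\times r}$ span $\col(M)$. Then
$W=V^\top\Gamma$ is standard Gaussian, and
$\gamma\ge\lambda_r/(\|W^{-1}\|_\fro\|\Gamma\|_\fro)$. The reciprocal of the norm of
row $j$ of $W^{-1}$ is the distance from column $j$ of $W$ to the span of the others,
which has the law of $|N(0,1)|$. By a union bound, these $r$ distances all exceed
$\delta/(4r)$ with probability at least $1-\delta/4$, and then
$\|W^{-1}\|_\fro\le4r^{3/2}/\delta$. By Markov's inequality,
$\|\Gamma\|_\fro^2\le4dr/\delta$ with probability at least $1-\delta/4$. This proves
\eqref{eq:gamma}.

Second, let $u_{i,t}$ be the sequences of Lemma~\ref{lem:scalar}, case (b), for
$s=s_1,\dots,s_r$, and put
\[
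  Y_t=\max_{i\le r}\frac{\rho^{t-1}}{\dist(u_{i,t},\{0,\pm s_i\})}.
\]
That lemma gives $1/2\le Y_t<\infty$ almost surely. Given $\eta_0,\dots,\eta_{t-2}$,
each $u_{i,t}$ is uniform on an interval of length $\rho^{t-1}$. Hence
$\bP(Y_t>y)\le6r/y$, and
$\mathbb{E}\sqrt{Y_t}\le\int_0^\infty\min\{1,6r/x^2\}\,dx=2\sqrt{6r}$. By the AM--GM
and Markov inequalities, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:product}
  \prod_{t=1}^TY_t\le\Big(\frac1T\sum_{t=1}^T\sqrt{Y_t}\Big)^{2T}
  \le\Big(\frac{96r}{\delta^2}\Big)^T .
\end{equation}

\paragraph{Step 3: a Lipschitz bound for the matrix sign.}
For $A,B\in\bR^{d\times r}$ with $\sigma=\sigma_r(A)>0$,
\begin{equation}\label{eq:polar}
  \|\msign(A)-\msign(B)\|_\fro\le\frac2\sigma\|A-B\|_\fro .
\end{equation}
Bounds of this kind are classical \citep{li1995}; here is a proof. Let $P=\msign(A)$ and
$P'=\msign(B)$, and write $A=PH$ with $H\succeq\sigma I$. The inner product
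$\langle B,P'\rangle$ is the nuclear norm of $B$, so it is at least
$\langle B,P\rangle$. Using also $P^\top P=I\succeq P'^\top P'$, we get
\[
  \langle A-B,P-P'\rangle\ge\langle A,P-P'\rangle
  =\tfrac12\tr\big(H(2I-P^\top P'-P'^\top P)\big)\ge\tfrac\sigma2\|P-P'\|_\fro^2 .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:polar}.

\paragraph{Step 4: the error recursion.}
Assume \eqref{eq:gamma} and \eqref{eq:product}. The matrix $\msign(MO_1)$ is aligned for
$k=r$. Run \eqref{eq:muon} from $\widetilde X_1=\eta_0\msign(MO_1)$, and put
$e_t=\|X_t-\widetilde X_t\|_\fro$. Since
$X_1=\alpha O_1+\eta_0\msign(MO_1-\alpha^2O_1)$, \eqref{eq:polar} and \eqref{eq:gamma}
give
\[
  e_1\le\sqrt r\,(\alpha+4\alpha^2/\gamma)\le2\sqrt r\,\alpha\le2\varepsilon K^{-T}.
\]
Lemmas~\ref{lem:scalar} and~\ref{lem:aligned} give $\|\widetilde X_t\|\le3$ and
$\sigma_r(\nabla f(\widetilde X_t))\ge\lambda_r\rho^{t-1}/(2Y_t)$. For the latter, write
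$|(u^2-s^2)u|=|u|\cdot\big||u|-s\big|\cdot(|u|+s)$. One of the first two factors is
$\dist(u,\{0,\pm s\})$, the other is at least $s/2$, and the third is at least $s$.

Suppose that $e_t\le1$. Then $\|X_t\|\le4$, and expanding the cubic term gives
$\|\nabla f(X_t)-\nabla f(\widetilde X_t)\|_\fro\le(16+12+9+1)e_t=38e_t$. By
\eqref{eq:polar} and $\eta_t\le2\rho^{t-1}$,
\[
  e_{t+1}\le\Big(1+\frac{304Y_t}{\lambda_r}\Big)e_t\le F_te_t,
  \qquad\text{where}\quad F_t=\frac{306Y_t}{\lambda_r}\ge153 .
\]
By \eqref{eq:product}, $F_1\cdots F_T\le K^T$. Induction therefore gives
$e_t\le e_1F_1\cdots F_{t-1}\le2\varepsilon/153<\varepsilon/16$ for all $t\le T$.
Finally,
\[
  \|X_TX_T^\top-M\|\le\|\widetilde X_T\widetilde X_T^\top-M\|+(4+3)e_T
  \le\tfrac9{16}\varepsilon+\tfrac7{16}\varepsilon=\varepsilon ,
\]
which proves Proposition~\ref{prop}. \qed

\end{document}
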